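# Nonasymptotic bounds on the $L_2$ error under limited computing time: polynomially parametrized models and sums of ridge functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Regression estimation from i.i.d. data with bounded responses is studied when computing time is limited. For every model which is a polynomial of fixed degree $k$ in $D$ parameters, and every $1\le r\le D$, a randomized estimate is constructed whose expected $L_2$ error is at most of order $r(D/r)^k\log(2D/r)/n$, plus five times the approximation error. No assumption is made on the design. The computing time is $(2D/r)^{O(r)}$ times a polynomial in the input length and in the logarithm of a bound on the parameters. For a fixed number of ridge functions on a finite design in $\mathbb R^d$, with projections taking at most $K$ values, this applies with $k=K-1$ and $D=O(d)$. The resulting sample size is matched, up to a logarithm, by a lower bound for tests which are polynomials of degree $r\le d/16$. If the values are well separated, the exponent $K-1$ in the sample size drops to $\lfloor K/2\rfloor$. For odd $K\ge5$ no algorithm improves on this exponent, provided that the noisy XOR conjecture holds.

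**Keywords** Nonlinear regression · Ridge functions · Neural networks · Computing time · Operator scaling

## 1 Introduction

Neural networks and other nonlinear models are attractive because they describe functions of many variables by few parameters. Their statistical theory usually concerns a global minimizer of the empirical $L_2$ risk. Finding such a minimizer can be computationally hard (see, e.g., Froese and Hertrich 2023). So one would like to know how much of the statistical gain is available within a given computing time.

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d. with values in $\mathbb R^d\times[-L,L]$. Write $\mu$ for the distribution of $X$ and $m(x)=\mathbf E\{Y|X=x\}$. An estimate $m_n$ is computed from the first $n$ observations and is judged by its $L_2$ error $\int|m_n(x)-m(x)|^2\mu(dx)$.

Hamers and Kohler (2006) considered finite designs and sums of ridge functions,

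$$m(x)=m_1(\beta_1^Tx)+\dots+m_{d^*}(\beta_{d^*}^Tx).\tag{1}$$

If each $\beta_j^TX$ takes at most $K$ values, their least squares neural network estimate has error of order $d\,d^*K\log(n)/n$. The bound holds for every such design, however ill-conditioned. In their Remark 4 they point out that the estimate usually cannot be computed.

On such a design each $m_j$ agrees with a polynomial of degree $K-1$. Hence (1) belongs to a larger family: the models $P(x,\theta)$ which are polynomials of degree $k$ in a parameter $\theta\in\mathbb R^D$. Other members are networks with polynomial activation functions, phase retrieval, and regression on matrices or tensors of low rank.

For this family two distribution-free results are classical. Nonlinear least squares has error of order $D\log(n)/n$ for fixed $k$ (cf. Anthony and Bartlett 1999; Györfi et al. 2002), but general algorithms for it take time exponential in $D$. Alternatively, each monomial in $\theta$ can be treated as a new parameter. The problem then becomes linear, and the error is of order $D^k/n$ (Forster and Warmuth 2002).

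Results between these extremes are known for particular designs. Raghavendra, Rao and Schramm (2017), Wein, El Alaoui and Moore (2019) and Hastings (2020) trade time against data for random constraint satisfaction problems and Gaussian tensors. Guruswami, Kothari and Manohar (2022) treat Boolean constraints on arbitrary hypergraphs. Barak and Moitra (2016) study tensor completion under uniform sampling. For index models with Gaussian or spherically symmetric designs see Damian et al. (2024), Joshi et al. (2025) and Latourelle-Vigeant and Misiakiewicz (2026).

Closest to our work is Hsieh and Kothari (2022). They show that about $r(D/r)^k$ polynomial equations with independent random coefficients can be proved unsolvable in time $D^{O(r)}$, and they give evidence that this is optimal. Their equations are exact and generic. In regression the responses are noisy, and the coefficients may be dependent and degenerate in any way.

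In this article we show that the same trade-off holds, up to a logarithm, for regression with bounded responses under **every** design, and with the parametric rate $1/n$. For fixed $k$ and $1\le r\le D$ we obtain the error

$$\text{const}\cdot\frac{r\,(D/r)^k\log(2D/r)}{n}\quad\text{in time}\quad(2D/r)^{O(r)}\cdot\text{poly}.$$

The sizes of the coefficients and of the parameter enter only the computing time, through their logarithms. To our knowledge, no distribution-free bound of this kind was known between the two extremes.

For the model (1) with fixed $K$ and $d^*$, about $r(d/r)^{K-1}$ observations therefore suffice. We prove a corresponding lower bound for polynomial tests of degree $r$. If the values of the projections are well separated, we show that about $r(d/r)^{\lfloor K/2\rfloor}$ observations suffice. Our lower bounds either concern a restricted class of methods or rest on a hardness assumption.

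The proof starts from the old idea of multiplying each equation by all monomials of degree $r$ (Macaulay matrices; cf. Courtois et al. 2000). The main new step is to balance the resulting matrices by operator scaling (Gurvits 2004; Garg et al. 2020). We show that this is possible for every design. After balancing, the model lies in a nuclear norm ball which is small enough for estimation.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean norm of vectors and the spectral norm of matrices. The nuclear norm is $\|\cdot\|_*$, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. The relation $A\preceq B$ means that $B-A$ is positive semidefinite. For a multi-index $\alpha$ with $|\alpha|=s$, $\binom s\alpha$ is the multinomial coefficient. Logarithms are natural.

Estimates may use auxiliary randomness, which is included in $\mathbf E$. The *computing time* is the number of bit operations needed to obtain $m_n(x)$ from $x$ and the sample, when the input is rational. The error bounds hold for real data as well.

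### 1.2 Outline

Section 2 contains the main results. In Sect. 3 we linearize polynomial maps, and in Sect. 4 we analyze a penalized estimate. Section 5 deals with ridge functions. The estimates are defined, and the main results proved, in Sect. 6.

## 2 Main results

A *model of degree $k$ with $D$ parameters* is a function $P:\mathbb R^d\times\mathbb R^D\to\mathbb R$ which is measurable in $x$ and a polynomial of total degree at most $k$ in $\theta$. For $r\in\mathbb N_0$ set

$$N_0=\binom{D+r}{D},\qquad N=\binom{D+r+k}{D},\qquad\kappa=\frac N{N_0},\qquad\Delta=\kappa\log(2eN).\tag{2}$$

In the first theorem the input consists of the $Y_i$ and the coefficients of $P(X_1,\cdot),\dots,P(X_n,\cdot)$ and $P(x,\cdot)$.

**Theorem 2.1** *Let $D,k,L,B\in\mathbb N$ and $r\in\mathbb N_0$, and let $P$ be a model of degree $k$ with $D$ parameters. There is an estimate $m_n$ such that, for every distribution of $(X,Y)$ with $|Y|\le L$ a.s. and all $n\in\mathbb N$,*

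$$\mathbf E\int|m_n(x)-m(x)|^2\mu(dx)\le7200L^2\cdot\frac\Delta n+5\inf_{\|\theta\|\le B}\int|P(x,\theta)-m(x)|^2\mu(dx).$$

*Its computing time is bounded by a fixed polynomial in $N$, $\log(LB)$ and the input length.*

We have

$$\kappa=\prod_{j=1}^k\Big(1+\frac D{r+j}\Big),\qquad N\le\Big(e\Big(1+\frac D{r+k}\Big)\Big)^{r+k}.$$

So for fixed $k$ and $1\le r\le D$,

$$\Delta=O\big(r(D/r)^k\log(2D/r)\big),\qquad N\le(2D/r)^{O(r)}.$$

For arbitrary $k$, the choice $r=kD$ gives $\kappa\le e$ and $N\le(e(2k+1))^D$. The first term of the bound is then of order $L^2D\log(k+1)/n$, with no factor $\log n$.

We turn to sums of ridge functions. Let $K\ge2$ and $L,b\in\mathbb N$, and assume the following.

**(R)** $|Y|\le L$ a.s., and (1) holds with $|m_j|\le L$ and $\|\beta_j\|\le1$. Each $\beta_j^TX$ takes at most $K$ values. These values differ by at least $2^{-b}$, and $\|X\|\le2^b$ a.s.

On a finite design the last sentence holds for some $b$. The number $b$ affects only the computing time.

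**Theorem 2.2** *Let $r\in\mathbb N_0$, and define $N$ and $\Delta$ by (2) with $k=K-1$ and $D=d^*(2d+K-1)$. There is an estimate, with computing time polynomial in $N$, $b$, $\log L$ and the input length, such that under (R), for all $n$,*

$$\mathbf E\int|m_n(x)-m(x)|^2\mu(dx)\le7200L^2\cdot\frac\Delta n.$$

The degree can be halved if the values of the projections do not cluster.

**Theorem 2.3** *Let $r\in\mathbb N_0$ and let $\rho\in(0,1]$ be rational. Define $N$ and $\Delta$ by (2) with $k=\lfloor K/2\rfloor$ and $D=2d+k$. Assume (R), and assume that distinct values of each $\beta_j^TX$ differ by at least $\rho$ times the diameter of its support. There is an estimate, with computing time polynomial in $N$, $b$, $\log(Ld^*)$ and the length of the input (including $\rho$), such that for all $n$*

$$\mathbf E\int|m_n(x)-m(x)|^2\mu(dx)\le160L^2d^*K(2/\rho)^{K-1}\sqrt{\frac\Delta n}.$$

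Our lower bound uses the low-degree framework (see Kunisky, Wein and Bandeira 2019). Let $\mathbf E_0$ and $\mathbf{Var}_0$ refer to a sample in which $X$ is standard normal and $Y$ is an independent uniform sign.

**Theorem 2.4** *Let $K\ge3$. There is $c_K>0$ such that the following holds for every $d$. For each unit vector $\beta\in\mathbb R^d$ there is a distribution of $(X,Y)$ with finite support and $Y\in\{-1,1\}$, such that $\beta^TX$ takes $K$ values, $m$ is a function of $\beta^Tx$, and $\int m^2d\mu\ge1/K$. Let $\mathbf E_1$ refer to a sample from this distribution, with $\beta$ uniform on the sphere. If*

$$0<\varepsilon\le1,\qquad1\le r\le d/16,\qquad n\le c_K\,\varepsilon^2\,r(d/r)^{K-1},$$

*then every function $F$ of the sample which is a polynomial of degree at most $r$ in $(X_1,\dots,X_n)$ satisfies*

$$|\mathbf E_1F-\mathbf E_0F|\le\varepsilon\sqrt{\mathbf{Var}_0F}.$$

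Estimation is at least as hard as this testing problem. Indeed, suppose that an estimate with values in $[-1,1]$ has expected $L_2$ error at most $1/(4K)$ for these distributions. Then $m_n(X_{n+1})Y_{n+1}$ has mean at least $1/(2K)$ under $\mathbf E_1$, and mean zero under $\mathbf E_0$.

*Remark 1* If $X\in\{-M,\dots,M\}^d$, one may always take $b=O(d\log(2dM)+\log K)$, whatever the directions are (Lemma 5.3). Real coefficients in Theorem 2.1 can be rounded to $O(k\log(1+B)+\log(nN))$ binary places. This gives another model of degree $k$, which differs from $P$ by at most $1/n$ for $\|\theta\|\le B$.

*Remark 2* Theorem 2.4 does not prove that the exponent $K-1$ is optimal among all algorithms. For exactly discrete projections of otherwise Gaussian data, lattice basis reduction can beat polynomial tests (Zadik et al. 2022; Diakonikolas and Kane 2022). However, our proof is unchanged if the projection is blurred by polynomially small noise, and Theorem 2.1 tolerates such noise through its approximation term.

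*Remark 3* Any estimate for general models of degree $k$ also detects a hidden root of random equations. Let $G_1,\dots,G_{n+1}$ be polynomials of degree $k$ with independent centred Gaussian coefficients, the constant terms having variance one. Either they are unconditioned, or they are conditioned to vanish at a hidden $\theta$ with $\|\theta\|\le B$.

Draw uniform signs $Y_i$, and let $X_i$ be the coefficient vector of $10G_i+Y_i$. In the second case $Y_i$ is the value of this polynomial at $\theta$. So a $[-1,1]$-valued estimate with error at most $1/4$ has $\mathbf E\{m_n(X_{n+1})Y_{n+1}\}\ge1/2$. In the first case this mean is at most the total variation distance between the normal laws with means $\pm1$ and variance $100$, which is below $1/10$. Hsieh and Kothari (2022) give evidence for the threshold $r(D/r)^k$ in problems of this type.

*Remark 4* Let $X$ be the indicator vector of a random $q$-subset of $\{1,\dots,d\}$. Let $\beta\in\{0,1\}^d$ be random, and let $Y$ be a sign with conditional mean $(-1)^{\beta^TX}/2$. The *noisy XOR conjecture* concerns $q\ge3$, $0\le\gamma<1$ and $\epsilon>0$. It states that $d^{\gamma+(1-\gamma)q/2-\epsilon}$ such observations cannot be distinguished from observations with independent signs, with constant advantage, in time $\exp(O(d^\gamma\log d))$. For supporting lower bounds see Kothari et al. (2017).

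This distribution satisfies the assumptions of Theorem 2.3 with $K=q+1$ and $\rho=1/q$. A $[-1,1]$-valued estimate with error at most $1/16$ has $\mathbf E\{m_n(X_{n+1})Y_{n+1}\}\ge1/8$, and so distinguishes the two cases (cf. Daniely, Linial and Shalev-Shwartz 2013). Take $r=\lceil d^\gamma\rceil$. Under the conjecture, for odd $K\ge5$, the sample size needed in Theorem 2.3 has the optimal exponent for every $\gamma$. For even $K$ a factor $\sqrt{d/r}$ remains between the bounds.

*Remark 5* The estimates are not themselves networks or members of the model. As in Forster and Warmuth (2002), the computation uses the point $x$ at which the estimate is evaluated.

## 3 A balanced linearization of polynomial maps

Let $\mathcal A_s=\{\alpha\in\mathbb N_0^{D+1}:|\alpha|=s\}$, so that $\mathcal A_r$ has $N_0$ elements and $\mathcal A_{r+k}$ has $N$ elements. For $\nu\in\mathcal A_k$ define the $N_0\times N$ matrix $E_\nu$ by

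$$(E_\nu z)_\alpha=z_{\alpha+\nu}\qquad(\alpha\in\mathcal A_r).$$

The first lemma applies the capacity bound of Gurvits (2004) to these matrices. We include the proof.

**Lemma 3.1** *For every positive definite $N_0\times N_0$ matrix $Q$,*

$$\log\det\sum_\nu E_\nu^TQE_\nu\ge\kappa\log\det Q-N\log(k!\,r!).$$

*Proof* Let $C_s$ be the diagonal matrix with entries $\binom s\alpha$, $\alpha\in\mathcal A_s$, and set $F_\nu=\binom k\nu^{1/2}C_r^{1/2}E_\nu C_{r+k}^{-1/2}$. Both $\sum F_\nu^TF_\nu$ and $\sum F_\nu F_\nu^T$ are diagonal. The first equals $I$ by Vandermonde's identity. The entry of the second at $\alpha$ is

$$\binom{r+k}k^{-1}\sum_{|\nu|=k}\prod_{j=0}^D\binom{\alpha_j+\nu_j}{\nu_j}=\binom{r+k}k^{-1}\binom{D+r+k}k=\kappa,$$

because the sum is the coefficient of $z^k$ in $(1-z)^{-(r+D+1)}$.

Put $\tilde Q=C_r^{-1/2}QC_r^{-1/2}$ and $S=\sum F_\nu^T\tilde QF_\nu$. Let $(s_a)$ and $(q_c)$ be orthonormal eigenbases of $S$ and $\tilde Q$, and let $\lambda_c$ be the eigenvalues of $\tilde Q$. The eigenvalues of $S$ are $\sum_c\pi_{ac}\lambda_c$, where $\pi_{ac}=\sum_\nu(q_c^TF_\nu s_a)^2$. By the identities above, $\sum_c\pi_{ac}=1$ and $\sum_a\pi_{ac}=\kappa$. Concavity of the logarithm gives $\log\det S\ge\kappa\log\det\tilde Q$.

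Finally, $1\le\binom s\alpha\le s!$ implies

$$\det S\le(k!)^N\det\sum_\nu E_\nu^TQE_\nu,\qquad\det\tilde Q\ge(r!)^{-N_0}\det Q.\qquad\square$$

**Theorem 3.1** *Let $P_1,\dots,P_l$ be polynomials of degree at most $k$ on $\mathbb R^D$, and let $B\in\mathbb N$. There are $N_0\times N$ matrices $Z_1,\dots,Z_l$ with*

$$\sum_iZ_i^TZ_i\preceq I,\qquad\sum_iZ_iZ_i^T\preceq2\kappa I,\tag{3}$$

*such that for every $\theta$ with $\|\theta\|\le B$ there are vectors $u,w$ satisfying*

$$Z_iw=P_i(\theta)\,u\quad(i=1,\dots,l),\qquad\|u\|=1,\qquad\|w\|^2\le1+\sum_iP_i(\theta)^2.\tag{4}$$

*For rational coefficients, the $Z_i$ can be computed to any number of digits in time polynomial in this number, $N$, $\log B$ and the input length.*

*Proof* There are three steps.

*Step 1: the matrices.* Write $\vartheta=(1,\theta)$ and $P_i(\theta)=\sum_{\nu\in\mathcal A_k}p_{i\nu}\vartheta^\nu$. Put $M_i=\sum_\nu p_{i\nu}E_\nu$ and $\eta=(1+B)^{-k}$. Let $\mathcal M$ be the list consisting of all $M_i$ and all $\eta E_\nu$. For positive definite $Q$ define

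$$\Sigma(Q)=\sum_{M\in\mathcal M}M^TQM,\qquad\Gamma(Q)=\sum_{M\in\mathcal M}M\,\Sigma(Q)^{-1}M^T,$$

$$\Phi(Q)=\log\det\Sigma(Q)-\kappa\log\det Q.$$

By Lemma 3.1, $\Sigma(Q)$ is positive definite and

$$\Phi(Q)\ge-N\log(k!\,r!/\eta^2).\tag{5}$$

*Step 2: balancing.* We find $Q$ with $\Gamma(Q)\preceq2\kappa Q^{-1}$. Start with $Q=I$. If the inequality fails, choose $v$ with $v^T\Gamma(Q)v>2\kappa\,v^TQ^{-1}v$ and set

$$Q'=Q-\frac{vv^T}{2v^TQ^{-1}v}.$$

Then $Q/2\preceq Q'\preceq Q$ and $\det Q'=\frac12\det Q$. Since $\log\det$ is concave,

$$\log\det\Sigma(Q')-\log\det\Sigma(Q)\le\operatorname{tr}\big(\Sigma(Q)^{-1}(\Sigma(Q')-\Sigma(Q))\big)=-\frac{v^T\Gamma(Q)v}{2v^TQ^{-1}v}<-\kappa.$$

Thus $\Phi$ decreases by at least $\kappa(1-\log2)>0.3$.

Round $Q'$ to a symmetric matrix $Q''$ with $e^{-1/(20N)}Q'\preceq Q''\preceq e^{1/(20N)}Q'$. This changes $\Phi$ by at most $0.1$. Continue with $Q''$. By (5), the process stops after at most

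$$5N\log\big(\|\Sigma(I)\|\,k!\,r!/\eta^2\big)$$

steps, which is polynomial because $k+r\le N$.

After $t$ steps we have $3^{-t}I\preceq Q\preceq2^tI$, so $O(t+\log N)$ digits suffice for the rounding. Symmetric Gaussian elimination tests the inequality and finds $v$ in polynomial time.

*Step 3: the factorization.* For the final $Q$ put $\Sigma=\Sigma(Q)$ and $Z_i=Q^{1/2}M_i\Sigma^{-1/2}$. The square roots can be approximated in polynomial time. The definition of $\Sigma$ gives the first inequality in (3). The second follows from $\sum Z_iZ_i^T\preceq Q^{1/2}\Gamma(Q)Q^{1/2}$.

Let $u_0=(\vartheta^\alpha)_{\alpha\in\mathcal A_r}\ne0$ and $w_0=(\vartheta^\gamma)_{\gamma\in\mathcal A_{r+k}}$. Then $E_\nu w_0=\vartheta^\nu u_0$ and $M_iw_0=P_i(\theta)u_0$. Hence

$$w_0^T\Sigma w_0=\Big(\sum_iP_i(\theta)^2+\eta^2\sum_\nu\vartheta^{2\nu}\Big)\,u_0^TQu_0.$$

Here $\sum_\nu\vartheta^{2\nu}\le(1+\|\theta\|^2)^k\le\eta^{-2}$. So (4) holds with $u=Q^{1/2}u_0/\|Q^{1/2}u_0\|$ and $w=\Sigma^{1/2}w_0/\|Q^{1/2}u_0\|$. □

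## 4 A general result on penalized regression estimates

Let $\chi(t)=\max\{-1,\min\{1,t\}\}$. We use the matching loss of Auer, Herbster and Warmuth (1996),

$$\ell(t,y)=\int_0^t(\chi(s)-y)\,ds.$$

For $|y|\le1$ it is convex and 2-Lipschitz in $t$. If $|Y|\le1$ and $\mathbf EY=a$, then $\mathbf E\{\ell(t,Y)-\ell(a,Y)\}=\int_a^t(\chi(s)-a)\,ds$. Therefore

$$\tfrac12(\chi(t)-a)^2\le\mathbf E\{\ell(t,Y)-\ell(a,Y)\}\le\tfrac12(t-a)^2.\tag{6}$$

Let $R$ be a finite index set. For $i\in R$ fix numbers $f_i\in[-1,1]$ and matrices $Z_i$ of a common size, with at most $N$ rows and $N$ columns. Let $Y_i\in[-1,1]$ have mean $a_i$, and let $\delta_i$ be Bernoulli with parameter $p\in(0,1/2]$. Assume that all these random variables are independent.

For $\lambda>0$ let $\hat\Theta$ be a measurable function of $(\delta_i,\delta_iY_i)_{i\in R}$ which minimizes

$$\frac1p\sum_i\delta_i\,\ell\big(f_i+\langle\Theta,Z_i\rangle,Y_i\big)+\lambda\|\Theta\|_*^2\tag{7}$$

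up to an additive error of one. Set $f_i'=\chi(f_i+\langle\hat\Theta,Z_i\rangle)$.

**Theorem 4.1** *Assume $\|\sum Z_i^TZ_i\|\le v$ and $\|\sum Z_iZ_i^T\|\le v$. Then for every fixed matrix $\Theta^*$,*

$$\mathbf E\sum_i(1-\delta_i)(f_i'-a_i)^2\le\sum_i\big(f_i+\langle\Theta^*,Z_i\rangle-a_i\big)^2+2\lambda\|\Theta^*\|_*^2+\frac{4v\log(2eN)}{p^2\lambda}+2.$$

*Proof* Put

$$\phi_i(\Theta)=\ell(f_i+\langle\Theta,Z_i\rangle,Y_i)-\ell(a_i,Y_i),\qquad\zeta_i=\frac{1-\delta_i}{1-p}-\frac{\delta_i}p.$$

The definition of $\hat\Theta$ gives

$$\sum_i\frac{1-\delta_i}{1-p}\phi_i(\hat\Theta)\le\sum_i\frac{\delta_i}p\phi_i(\Theta^*)+\lambda\|\Theta^*\|_*^2+1+\sup_\Theta\Big\{\sum_i\zeta_i\phi_i(\Theta)-\lambda\|\Theta\|_*^2\Big\}.\tag{8}$$

If $\delta_i=0$, then $\hat\Theta$ does not use $Y_i$. So by (6) the left-hand side has expectation at least $\frac12\mathbf E\sum(1-\delta_i)(f'_i-a_i)^2$. Also by (6), the first sum on the right has expectation at most $\frac12\sum(f_i+\langle\Theta^*,Z_i\rangle-a_i)^2$.

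To bound the supremum, condition on the $Y_i$. The $\zeta_i$ are independent, centred and bounded by $1/p$, and the supremum is convex in each of them. Its expectation therefore does not decrease if $\zeta_i$ is replaced by $U_i/p$, where the $U_i$ are independent uniform signs.

Next we use the usual contraction argument. For real functions $g,z$ of $\Theta$ and a $c$-Lipschitz function $\varphi$,

$$\sup(g+\varphi\circ z)+\sup(g-\varphi\circ z)\le\sup_{\Theta,\Theta'}\big\{g(\Theta)+g(\Theta')+c|z(\Theta)-z(\Theta')|\big\}=\sup(g+cz)+\sup(g-cz).$$

Apply this to one index at a time. With $G=\sum U_iZ_i$, the expected supremum in (8) is at most

$$\mathbf E\sup_\Theta\Big\{\frac2p\langle\Theta,G\rangle-\lambda\|\Theta\|_*^2\Big\}=\frac{\mathbf E\|G\|^2}{p^2\lambda}.$$

Theorem 1.5 of Tropp (2012) states that $\mathbf P\{\|G\|\ge t\}\le(d_1+d_2)e^{-t^2/(2v)}$ for $d_1\times d_2$ matrices under our assumption. Integration yields $\mathbf E\|G\|^2\le2v\log(2eN)$. Taking expectations in (8) completes the proof. □

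In our applications $\|Z_i\|\le1$. Comparison with $\Theta=0$ then shows that a minimizer of (7) satisfies $\|\Theta\|_*\le2\operatorname{card}(R)/(p\lambda)$. So we have to minimize, over a known ball, a convex function which can be evaluated to any accuracy in polynomial time. The ellipsoid method does this, to the required accuracy, in polynomial time (Grötschel, Lovász and Schrijver 1988, Theorem 4.3.13).

## 5 Representation of sums of ridge functions

For $k\ge1$ define

$$P_k(x,\theta)=(\gamma^Tx)(\beta^Tx)^{k-1}+\sum_{l=0}^{k-1}c_l(\beta^Tx)^l,\qquad\theta=(\beta,\gamma,c_0,\dots,c_{k-1}).$$

This is a model of degree $k$ with $2d+k$ parameters. The choice $\gamma=c_k\beta$ shows that it contains every polynomial of degree at most $k$ in $\beta^Tx$.

**Lemma 5.1** *Under (R), $m=\sum_{j=1}^{d^*}P_{K-1}(\cdot,\theta_j)$ holds $\mu$-a.e., with $\|\theta_j\|\le L\,2^{O(Kb)}$.*

*Proof* Replace $m_j$ by its Lagrange interpolant on the support of $\beta_j^TX$. It has degree at most $K-1$, and the absolute values of its coefficients sum to at most $LK(2^b(1+2^b))^{K-1}$. □

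**Lemma 5.2** *Under the assumptions of Theorem 2.3, with $k=\lfloor K/2\rfloor$, there is a finite representation*

$$m/L=\sum_hc_h\,P_k(\cdot,\theta_h)^2\quad\mu\text{-a.e.},\qquad\sum_h|c_h|\le A:=2d^*K(2/\rho)^{K-1},$$

*where $|P_k(X,\theta_h)|\le1$ a.s. and $\|\theta_h\|\le2^{O(Kb)}$.*

*Proof* Fix $j$. If $\beta_j^TX$ is constant, then $m_j/L$ is a multiple of $1^2$. Otherwise let $t$ be the increasing affine function of $\beta_j^Tx$ whose extreme values on the support are $0$ and $1$. Its values differ by at least $\rho$. By Lagrange interpolation, $m_j/L$ is a polynomial in $t$ of degree at most $K-1\le2k$, and the absolute values of its coefficients sum to at most $K(2/\rho)^{K-1}$.

For $l=l_1+l_2$ with $l_1,l_2\le k$, write

$$t^l=\Big(\frac{t^{l_1}+t^{l_2}}2\Big)^2-\Big(\frac{t^{l_1}-t^{l_2}}2\Big)^2.$$

Both brackets are bounded by one on the support. They are polynomials of degree at most $k$ in $\beta_j^Tx$, with coefficients at most $(2^b(1+2^b))^k$. □

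**Lemma 5.3** *Let $X\in\{-M,\dots,M\}^d$, and let $\beta^TX$ take at most $K$ values. There is $\beta'\in\mathbb Z^d$, with entries at most $dK^2(2dM)^d$ in absolute value, such that $\beta'^Tx$ and $\beta^Tx$ have the same level sets in the support of $X$.*

*Proof* The vectors whose linear forms are constant on these level sets form the kernel of an integer matrix with entries bounded by $2M$. By Cramer's rule, this kernel has an integer basis $v_1,\dots,v_s$ with entries bounded by $(2dM)^d$.

For representatives $x,x'$ of different level sets, the linear form $c\mapsto(\sum c_iv_i)^T(x-x')$ is nonzero, since $\beta$ lies in the kernel. The product of these forms has degree at most $K^2$. Hence it does not vanish at some $c\in\{0,\dots,K^2\}^s$. Take $\beta'=\sum c_iv_i$. □

The values of $\beta'^TX$ are integers, so normalizing $\beta'$ gives the bound on $b$ in Remark 1.

## 6 Proof of Theorems 2.1–2.4

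*Proof of Theorem 2.1* After dividing $Y$ and $P$ by $L$, we may assume $L=1$.

*Step 1: a procedure for $n+1$ observations.* Let $J=\lceil\log_8(n+1)\rceil$. Draw independent Bernoulli variables $\delta_{ij}$ with parameter $2^{-j}$, for $i\le n+1$ and $j\le J$. Start with $R_J=\{1,\dots,n+1\}$ and $f_i^J=0$. For $j=J,\dots,1$ do the following.

1. Apply Theorem 3.1 to the polynomials $P(X_i,\cdot)-f_i^j$, $i\in R_j$.
2. With the resulting matrices, compute $f'$ as in Sect. 4, using $R=R_j$, $f=f^j$, $\delta_i=\delta_{ij}$, $p=2^{-j}$ and $\lambda=1/32$.
3. Put $R_{j-1}=\{i\in R_j:\delta_{ij}=0\}$. For $i\in R_{j-1}$, let $f_i^{j-1}\in[-1,1]$ be a multiple of $1/(n+1)$ within distance $1/(n+1)$ of $f'_i$.

The response $Y_i$ is never used if $i\in R_0$. By Sects. 3 and 4, the procedure has the asserted computing time.

*Step 2: its error.* Fix $\theta$ with $\|\theta\|\le B$ and $a=\int|P(x,\theta)-m(x)|^2\mu(dx)<\infty$. Set

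$$e_j=\mathbf E\sum_{i\in R_j}\big(f_i^j-m(X_i)\big)^2.$$

In round $j$, condition on all $X_i$, on the Bernoulli variables of the earlier rounds, and on the responses used in those rounds. Then $R_j$, $f^j$ and the $Z_i$ are fixed. The $Y_i$, $i\in R_j$, are independent with means $m(X_i)$.

Take $u,w$ from (4) and put $\Theta^*=uw^T$. Then $f_i^j+\langle\Theta^*,Z_i\rangle=P(X_i,\theta)$, and

$$\|\Theta^*\|_*^2=\|w\|^2\le1+2\sum_{i\in R_j}\big(P(X_i,\theta)-m(X_i)\big)^2+2\sum_{i\in R_j}\big(f_i^j-m(X_i)\big)^2.$$

Apply Theorem 4.1 with $v=2\kappa$ and take expectations. The rounding increases the sum of squares by at most $4$. We obtain

$$e_{j-1}\le\tfrac18e_j+\tfrac98(n+1)a+256\cdot4^j\Delta+7.$$

Since $e_J\le n+1\le8^J$, iteration gives

$$e_0\le1+\sum_{j=1}^J8^{1-j}\Big(\tfrac98(n+1)a+256\cdot4^j\Delta+7\Big)\le\tfrac97(n+1)a+2048\Delta+9.$$

*Step 3: the estimate.* Given $x$, insert it into the sample at a uniformly random position $I\in\{1,\dots,n+1\}$. Run the procedure with all $\delta_{Ij}$ set to zero, so that no response is needed at $x$. Define $m_n(x)=f_I^0$.

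If the independent pair $(X,Y)$ is inserted, the enlarged sample is i.i.d. and independent of $I$. Setting all $\delta_{ij}$, $j\le J$, to zero is the same as conditioning on $\{i\in R_0\}$. This event is independent of the data and has probability

$$\pi=\prod_{j=1}^J(1-2^{-j})>\tfrac27.$$

Consequently

$$\mathbf E\int|m_n-m|^2d\mu=\frac{e_0}{\pi(n+1)}\le5a+\frac{7200\,\Delta}n.\tag{9}$$

Taking the infimum over $\theta$ proves the theorem. □

*Proof of Theorem 2.2* Apply Theorem 2.1 to the model in Lemma 5.1, with $B=d^*L\,2^{O(Kb)}$. The approximation error is zero. □

*Proof of Theorem 2.3* Divide $Y$ by $L$. Apply Theorem 3.1 to $P_k(X_i,\cdot)$, $i\le n+1$, with $B$ from Lemma 5.2. Put

$$H_i=Z_i^TZ_i,\qquad\tau=\frac{2\kappa}{n+2},\qquad S=\sum_iH_i^2+\tau I,\qquad Z_i'=\sqrt\tau\,S^{-1/2}H_iS^{-1/2}.$$

The $Z_i'$ are symmetric, and $\tau S^{-1}\preceq I$ implies $\sum(Z'_i)^2\preceq I$.

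Let $u,w$ be the vectors in (4) for a parameter $\theta_h$ of Lemma 5.2. Then $w^TH_iw=P_k(X_i,\theta_h)^2$ and $\|w\|^2\le n+2$. By (3),

$$w^TSw=\sum_iP_k(X_i,\theta_h)^2\,\|Z_i^Tu\|^2+\tau\|w\|^2\le4\kappa.$$

Thus $\Theta_h=\tau^{-1/2}S^{1/2}ww^TS^{1/2}$ satisfies

$$\langle\Theta_h,Z'_i\rangle=P_k(X_i,\theta_h)^2,\qquad\|\Theta_h\|_*^2\le8\kappa(n+2).$$

Hence $\Theta^*=\sum c_h\Theta_h$ reproduces all values $m(X_i)/L$, and $\|\Theta^*\|_*^2\le8A^2\kappa(n+2)$.

Run a single round of the procedure above with the matrices $Z_i'$, with $f=0$, $p=1/2$ and

$$\lambda=\Big(\frac{\log(2eN)}{A^2\kappa(n+2)}\Big)^{1/2}.$$

Theorem 4.1 with $v=1$ gives $e_0\le32A\sqrt{\Delta(n+2)}+6$, including the rounding. Define $m_n/L$ as in Step 3, now with $\pi=1/2$. As in (9), the expected $L_2$ error of $m_n$ is $2L^2e_0/(n+1)\le80L^2A\sqrt{\Delta/n}$. □

*Proof of Theorem 2.4* We split one atom in the quadrature construction of Diakonikolas, Kane and Stewart (2017). The subsequent calculation is of a standard type (cf. Damian et al. 2024). Put $k=K-1$. The constants below depend only on $K$.

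*Step 1: the distributions.* Let $T_0$ follow the Gauss–Hermite rule with $k$ nodes, so that its first $2k-1$ moments are standard normal. Let $t_1$ be a node of largest weight, and let $Y$ be an independent uniform sign. Set

$$T=T_0+c\,d^{-k/2}\,Y\,I_{\{T_0=t_1\}},$$

where $0<c\le1/2$ is less than a quarter of the smallest distance between nodes. Then $T$ takes $K$ values. The conditional mean $\mathbf E\{Y|T\}$ equals $\pm1$ at the two new values and zero at the others, so its second moment is at least $1/k$.

Let $X=T\beta+W$, with $W\in\beta^\perp$ independent of $(T,Y)$. In an orthonormal basis of $\beta^\perp$, let the coordinates of $W$ be independent and follow the Gauss–Hermite rule with $d$ nodes. This design is finite. In expectations of polynomials of degree at most $r$, we may replace $W$ by a standard normal vector in $\beta^\perp$.

*Step 2: expansion.* Let $h_j$ and $h_\alpha$ be the orthonormal Hermite polynomials in one and in $d$ variables. For normal $W$, comparison of generating functions gives

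$$\mathbf E\{h_\alpha(X)\,|\,T,Y\}=\binom{|\alpha|}\alpha^{1/2}\beta^\alpha\,h_{|\alpha|}(T).$$

Put $a_j=(\mathbf Eh_j(T))^2+(\mathbf E\{Yh_j(T)\})^2$, so that $a_0=1$, and let $\Psi(z)=\sum_ja_jz^j$. Expand $F$ in the orthonormal system $\prod_ih_{\alpha_i}(X_i)Y_i^{\iota_i}$, $\iota_i\in\{0,1\}$. The Cauchy–Schwarz inequality yields

$$|\mathbf E_1F-\mathbf E_0F|^2\le\mathbf{Var}_0F\cdot\sum_{s=1}^r\mathbf E(\beta^T\beta')^s\,[z^s]\Psi(z)^n.\tag{10}$$

Here $\beta'$ is an independent copy of $\beta$, and $[z^s]$ denotes the coefficient of $z^s$.

*Step 3: bounding the sum.* We have $|T-T_0|\le d^{-k/2}$. For $1\le j<2k$ we also have $\mathbf Eh_j(T_0)=\mathbf E\{Yh_j(T_0)\}=0$, and therefore $a_j\le C_1d^{-k}$. Cramér's inequality $|h_j(t)|\le2e^{t^2/4}$ gives $a_j\le C_1$ for all $j$. Hence

$$\Psi(z)\le1+C_2(d^{-k}+z^{2k})\qquad(0\le z\le1/2).$$

For $1\le s\le r$ take $z=2\sqrt{s/d}\le1/2$. Then

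$$n(\Psi(z)-1)\le C_3\,n(s/d)^k\le ys,\qquad y:=C_3\,n\,r^{k-1}d^{-k}.$$

The coefficients of $\Psi$ are nonnegative, so $[z^s]\Psi^n\le z^{-s}(e^{ys}-1)$. Moreover $0\le\mathbf E(\beta^T\beta')^s\le(s/d)^{s/2}$. If $y\le1/4$, the sum in (10) is thus at most

$$\sum_{s\ge1}2^{-s}(e^{ys}-1)\le y\sum_{s\ge1}s\,(e^{1/4}/2)^s\le6y.$$

With $c_K=1/(6C_3)$ we have $y\le\varepsilon^2/6$, and the assertion follows. □
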